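# Distributed Quantum Hypothesis Testing Beyond One Bit: A Single Qubit Can Change the Stein's Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In classical distributed testing against a strictly positive alternative, one bit from each party achieves the optimal zero-rate Stein's exponent. We show that this principle fails for noiseless quantum messages, by an arbitrarily large factor. For every $\xi>0$, there is a nonempty open set of pairs of full-rank separable two-qubit states with the following property. One qubit from Alice and one qutrit from Bob, sent once for all $n$ copies, achieve a fraction $1-\xi$ of the centralized exponent, while local operations with unlimited classical communication achieve at most a fraction $\xi$. In local dimension $k$, the fractions achieved with message dimensions $1,\dots,k$ can approximate any nonnegative nondecreasing sequence ending at one. Both statements follow from an embedding of zero-sum games into testing problems.

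We also show that messages of bounded size do not suffice in general. For suitable two-qubit states, messages of dimension $n+2$ attain the centralized exponent, whereas dimension $cn$, for some $c>0$, yields at most a fraction $\xi$ of it. Finally, when the alternative and the null marginals have full rank, we determine exactly when the quantum analogue of Han's formula equals the zero-rate exponent. The condition is a Fisher–Neyman type factorization, and under it $O(\log n)$ qubits suffice.

## I. Introduction

Alice and Bob share $n$ copies of a state, which is $\rho_{AB}$ under the null hypothesis and $\tilde\rho_{AB}$ under the alternative. A tester with access to both systems achieves the Stein's exponent $\mathsf D(\rho_{AB}\|\tilde\rho_{AB})$ [1], [2]. In the distributed problem, the tester, Charlie, only receives messages from the two parties. The zero-rate regime is the one in which at least one message has length $o(n)$.

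The classical theory of this regime is due to Han [3] and to Shalaby and Papamarcou [4]. For a strictly positive alternative, it has two conclusions: one bit per party is optimal, and the exponent is a relative entropy minimized over couplings of the null marginals.

Sreekumar, Hirche, Cheng and Berta [5] introduced the quantum problem and proved both conclusions for product alternatives. They also separated quantum from classical messages using states with orthogonal supports, where transmitting a single copy settles the test. That example lies outside the positivity assumption of the classical theory. Against a full-rank alternative, transmitting $o(n)$ copies cannot by itself produce a positive exponent, so one might expect the one-bit principle to survive there.

It does not. Our main result (Theorem 1) associates with every finite zero-sum game a testing problem between separable states. Up to a common scale and an arbitrarily small error, its exponents are the following values of the game.

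| Communication | Exponent |
|---|---|
| Classical, zero-rate or unlimited | Maximin over pure strategies |
| One quantum message of dimension $r$ from Alice | Maximin over mixtures of $r$ pure strategies |
| Quantum, zero-rate | Von Neumann value |
| Centralized | Minimax over pure strategies |

In particular, for full-rank separable states, a single qubit can raise the exponent from an arbitrarily small fraction of the centralized one to nearly all of it. In local dimension $k$, the same jump can be placed between message dimensions $k-1$ and $k$ (Corollary 2).

We then show that no bounded dimension suffices in general. For a pure product null and a full-rank two-qubit alternative, an arbitrarily large jump can occur at $\log_2 n+O(1)$ qubits (Theorem 3). Lastly, assuming that the alternative and the null marginals have full rank, we characterize the pairs for which the coupling formula remains correct (Theorem 4).

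### A. Related Work

Testing under communication constraints goes back to [6]. A positive-rate quantum version was studied in [7], and [8] considers sample complexity when every node holds a single copy. The closest work is [5], whose model we use. It also shows that the coupling formula can fail when the zero-rate message is classical.

Error exponents under local operations and classical communication (LOCC), and under relaxations of LOCC, are studied in [9], [10]. It is shown in [11] that one ebit allows optimal discrimination by positive-partial-transpose measurements when one of the states is pure. Such measurements need not be implementable by LOCC. To our knowledge, no earlier work shows that a bounded quantum message improves on LOCC in the Stein's exponent of full-rank states.

Several ideas in our proofs have precedents.

- Nearly parallel, exactly prepared qubit states are used in nondeterministic quantum communication [12]. Our encoder for Alice is a deterministic transformation of linearly independent states, of the kind studied in [13].
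- Lemma 7 limits state exclusion in the sense of [14]. Its proof is related to the geometric-mean converse in [5].
- Theorem 4 is a distributed counterpart of the sufficiency and factorization theorems of [15], [16]. Its converse uses complex interpolation as in [17], and a row–column estimate familiar from rank-one quantum games [18]. Its achievability combines the typical projections of [19], also used in [5], with Schur–Weyl duality as in [20].

Section II formulates the problem. Section III states the results and Section IV proves them. Section V lists open questions.

### B. Notation

All Hilbert spaces are finite dimensional, $d=d_Ad_B$, and logarithms are natural unless indicated. We abbreviate $\rho=\rho_{AB}$ and $\tilde\rho=\tilde\rho_{AB}$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $d_{\mathsf H}$ is the Hamming distance. For $S\subseteq[1:n]$, the operator $O^S\otimes O'^{S^c}$ acts as $O$ at the positions in $S$ and as $O'$ elsewhere. An operator is *local* if it has the form $O_A\otimes I+I\otimes O_B$.

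A positive operator has *Schmidt number* at most $r$ if it equals $\sum_j|w_j\rangle\langle w_j|$ with every $w_j$ of Schmidt rank at most $r$ [21].

## II. Problem Formulation

A scheme consists of channels $\mathcal F_n:A^n\to W_n$ and $\mathcal G_n:B^n\to V_n$, and a measurement $\{T_n,I-T_n\}$ on $W_nV_n$. With $\mathcal E=\mathcal F_n\otimes\mathcal G_n$, it induces the test $T=\mathcal E^\dagger(T_n)$ on $A^nB^n$. The error probabilities are

$$\alpha_n=1-\operatorname{Tr}[T\rho^{\otimes n}],\qquad \beta_n=\operatorname{Tr}[T\tilde\rho^{\otimes n}].$$

Fix $\epsilon\in(0,1)$ and require $\alpha_n\le\epsilon$ for all large $n$. The zero-rate exponent $\theta(\epsilon)$ is the supremum of $\liminf_n-\frac1n\log\beta_n$ over sequences of schemes with $\log|W_n|=o(n)$. If $W_n$ must be classical, we write $\theta_{\mathsf C}(\epsilon)$. All our converses also hold with $\limsup$ in these definitions.

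For a constant or a sequence $r=(r_n)$, we define two further exponents.

- $\underline\theta_r(\epsilon)$ is the supremum of $\liminf_n-\frac1n\log\beta_n$ over schemes with $|W_n|\le r_n$ and $|V_n|\le r_n+1$.
- $\overline\theta_r(\epsilon)$ is the supremum of $\limsup_n-\frac1n\log\beta_n$ over all tests $0\le T\le I$ of Schmidt number at most $r_n$ across $A^n:B^n$.

The second class contains every scheme in which Alice sends an $r_n$-dimensional system and an arbitrary classical message, whatever Bob sends. Indeed, her Kraus operators then have rank at most $r_n$. It also contains every LOCC protocol assisted by a state of Schmidt rank $r_n$. Consequently,

$$\underline\theta_r\le\overline\theta_r,\qquad \underline\theta_1\le\theta_{\mathsf C}\le\overline\theta_1,$$

and $\overline\theta_1$ bounds the exponent of unlimited LOCC.

### A. Existing Results

Let

$$\theta^\star_{\mathsf{SL}}=\min\{\mathsf D(\hat\rho\|\tilde\rho):\hat\rho_A=\rho_A,\ \hat\rho_B=\rho_B\}.\tag{1}$$

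This is the zero-rate exponent in the classical problem with a strictly positive alternative [3], [4], and in the quantum problem with a product alternative [5]. In both cases one bit per party achieves it.

We use the following standard facts.

1. The optimal exponent over all tests is $\mathsf D(\rho\|\tilde\rho)$, for every $\epsilon\in(0,1)$ [1], [2].
2. By data processing, states $\omega,\omega'$ and any test $T$ satisfy
$$\mathsf D(\omega\|\omega')\ge-\log2-\operatorname{Tr}[T\omega]\log\operatorname{Tr}[T\omega'].\tag{2}$$
3. For $0<s\le1$ and $\omega\ll\omega'$, the quantity $\operatorname{Tr}[\omega^{1+s}\omega'^{-s}]$ does not increase under channels [22].
4. (Two-constants theorem [23].) Let $f$ be holomorphic on a domain and continuous up to its boundary. Suppose that $|f|\le M$ throughout and $|f|\le m\le M$ on a boundary set $E$. Then $|f(z)|\le m^hM^{1-h}$, where $h$ is the harmonic measure of $E$ at $z$.

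## III. Main Results

### A. Messages of bounded dimension

Let $\mathcal X,\mathcal Y$ be finite sets, and let $u:\mathcal X\times\mathcal Y\to[0,1]$ be a payoff function with $\min u=0$. Define

$$v_r=\max_{q:\,|\operatorname{supp}q|\le r}\ \min_x\sum_yq(y)u(x,y),\qquad v=v_{|\mathcal Y|},\qquad \bar v=\min_x\max_yu(x,y),$$

where $q$ is a distribution on $\mathcal Y$. Thus $v_1$ is the pure maximin and $v$ is the value of the game.

Give $A$ and $B$ orthonormal bases indexed by $\mathcal X$ and $\mathcal Y$. On either system, let $|+\rangle$ be the normalized uniform superposition, and let $P_A,P_B$ be the projections onto it. For $s,\eta\in(0,1)$ and $L\ge1$, set

$$F=P_A+s(I-P_A),\qquad G=\eta P_B+(I-P_B),$$

$$\tilde\rho=\frac1Z\sum_{x,y}e^{-Lu(x,y)}\,F|x\rangle\langle x|F\otimes G|y\rangle\langle y|G,\tag{3}$$

where $Z$ normalizes the trace. This state is separable and has full rank.

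**Theorem 1 (Stein's exponents as values of a game).** *For every such $u$ and every $\xi\in(0,1)$, there exist $s,\eta,\delta\in(0,1)$ and $L_0$ with the following property. Let $L\ge L_0$, let $\tilde\rho$ be given by (3), and let $\rho$ be any state with $\|\rho-P_A\otimes P_B\|_1\le\delta$. Then, for all $\epsilon\in(0,1)$ and all $r\in\mathbb N$,*

$$v_r-\xi\le\frac{\underline\theta_r(\epsilon)}L\le\frac{\overline\theta_r(\epsilon)}L\le v_r+\xi,$$

$$\left|\frac{\theta(\epsilon)}L-v\right|\le\xi,\qquad\left|\frac{\mathsf D(\rho\|\tilde\rho)}L-\bar v\right|\le\xi.$$

The mechanism is as follows. Under the alternative, Alice holds one of the nearly parallel vectors $F^{\otimes n}|x^n\rangle$. A measurement reveals little about $x^n$. These vectors are linearly independent, however, so she can map them exactly to $r$ nearly parallel message states, each labeling a good reply to $x^n$ in the game. Bob has one test for each reply, and these tests are exponentially close to one another. This closeness lets Charlie use Alice's message to select among them coherently, at no asymptotic cost in type I error.

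**Corollary 2 (Arbitrary dependence on the message dimension).** *Let $k\ge2$, $0\le t_1\le\dots\le t_k=1$ and $\xi>0$. There is a nonempty open set of pairs $(\rho,\tilde\rho)$ of full-rank separable states on $\mathbb C^k\otimes\mathbb C^k$ such that, for all $r\in[1:k]$ and $\epsilon\in(0,1)$,*

$$t_r-\xi\le\frac{\underline\theta_r(\epsilon)}{\mathsf D(\rho\|\tilde\rho)}\le\frac{\overline\theta_r(\epsilon)}{\mathsf D(\rho\|\tilde\rho)}\le t_r+\xi.$$

The case $k=2$, $t_1=0$ is the one-qubit separation in the abstract. By teleportation, it also shows that one ebit can increase the LOCC Stein's exponent of full-rank separable two-qubit states by an arbitrarily large factor.

### B. Messages of growing dimension

Let $\Psi^\pm$ be the projections onto $(|01\rangle\pm|10\rangle)/\sqrt2$. For $0<a\le1/10$ and $L\ge\log(1/a)$, let $\psi$ be the projection onto the span of $|0\rangle+a|1\rangle$, and set

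$$\rho=\psi\otimes\psi,\qquad\tilde\rho=\frac1Z\Big(|00\rangle\langle00|+\Psi^-+e^{-L}\Psi^++e^{-2L}|11\rangle\langle11|\Big),\tag{4}$$

where $Z=2+e^{-L}+e^{-2L}$.

**Theorem 3 (A threshold at $\log_2 n$ qubits).** *For the states (4) and every $\epsilon\in(0,1)$, the following hold.*

*(i) If $r_n\ge n+2$, then*

$$\underline\theta_r(\epsilon)=\mathsf D(\rho\|\tilde\rho)=\log Z+\frac{2La^2}{1+a^2}.$$

*(ii) If $r_n\le cn$ for all large $n$, where $c=a^2/(2\log(24/a^4))$, then*

$$\overline\theta_r(\epsilon)\le\log Z+\frac{96La^2}{\log(1/a)}.$$

Choosing $a$ small and then $L$ large makes the ratio between (ii) and (i) arbitrarily small.

### C. Validity of the single-letter formula

**Theorem 4 (Single-letter exponent and factorization).** *Suppose that $\tilde\rho>0$, $\rho_A>0$ and $\rho_B>0$, and let $\epsilon\in(0,1)$. Then $\theta(\epsilon)\le\theta^\star_{\mathsf{SL}}$. Equality holds if and only if there are positive definite operators $\Omega$, $\tau=\tau_A\otimes\tau_B$ and $\phi=\phi_A\otimes\phi_B$ such that*

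$$[\Omega,\tau]=[\Omega,\phi]=0,\qquad\tilde\rho=\Omega\tau,\qquad(\Omega\phi)_A=\rho_A,\qquad(\Omega\phi)_B=\rho_B.\tag{5}$$

*In that case, $O(\log n)$ qubits from each party achieve $\theta^\star_{\mathsf{SL}}$.*

Under these positivity assumptions, classical pairs satisfy (5) with $\tau=I$, and product alternatives satisfy it with $\Omega=I$. In general, $\Omega$ need not commute with the individual tensor factors of $\tau$ and $\phi$.

**Remark 5 (Logarithmic communication can be necessary).** In (4), we have $Z\tilde\rho=\Omega\operatorname{diag}(1,e^{-L})^{\otimes2}$ with $\Omega=I+(e^L-1)\Psi^-$. Replace the null by the full-rank state proportional to $\Omega(\psi'\otimes\psi')$, where $\psi'>0$ is close to $\psi$. This pair satisfies (5), and the proof of Theorem 4 gives $\theta^\star_{\mathsf{SL}}=\mathsf D(\rho\|\tilde\rho)$. Section IV-C shows that Theorem 3(ii) persists with 104 in place of 96. Hence the order $\log n$ in Theorem 4 cannot be reduced in general.

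## IV. Proofs

Lemmas are stated where they are needed and proved in Section IV-E.

### A. Proof of Theorem 1

Choose

$$s=\frac{\xi}{14d},\qquad\delta=s^3,\qquad\gamma=\frac\xi2,\qquad\mu=\Big(\frac s8\Big)^{4/\gamma},\qquad\eta=\frac\mu{\sqrt{d_B}}.$$

The number $\zeta=\|F|x\rangle\|^2\|G|y\rangle\|^2$ does not depend on $x$, $y$ or $L$. Since $\min u=0$, we have $\zeta\le Z\le d$. Write $u(x^n,y^n)=\sum_iu(x_i,y_i)$.

**Achievability:** We first construct Bob's operators. Put

$$|b_y\rangle=\mu G^{-1}|y\rangle=|+\rangle+|e_y\rangle,\qquad J_y=|+\rangle\langle b_y|.$$

Here $|e_y\rangle\perp|+\rangle$ and $\|e_y\|\le\mu$. It follows that

$$\|J_y\|\le2,\qquad\|I-J_y\|\le2,\qquad\|P_B(I-J_y)\|\le\mu,\qquad J_yG|y'\rangle=0\ \text{ for }y'\ne y.$$

Define

$$R=\sum_{|S'|\le\gamma n/2}(I-P_B)^{S'}\otimes P_B^{S'^c},\qquad R_y=R\sum_{|S|\le\gamma n}(I-J_y)^S\otimes J_y^{S^c}.$$

The operator $R$ is a projection, and

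$$R_yG^{\otimes n}|y^n\rangle=0\quad\text{if more than $\gamma n$ letters of $y^n$ differ from $y$}.\tag{6}$$

The difference $R-R_y$ is a sum of at most $4^n$ tensor products, indexed by pairs with $|S'|\le\gamma n/2$ and $|S|>\gamma n$. Each has more than $\gamma n/2$ factors $P_B(I-J_y)$, and its other factors have norm at most 2. With $\kappa=(s/2)^n$, this gives

$$\|R-R_y\|\le(8\mu^{\gamma/2})^n=2^{-n}\kappa^2.\tag{7}$$

Next, let a distribution attaining $v_r$ be supported in $\{y^{(1)},\dots,y^{(r)}\}$, with repetitions allowed. By averaging, each $x^n$ has an index $m=m(x^n)$ for which $\sum_iu(x_i,y^{(m)})\ge nv_r$. Set

$$K_m=F^{\otimes n}\Big(\sum_{x^n:\,m(x^n)=m}|x^n\rangle\langle x^n|\Big)(F^{-1})^{\otimes n},\qquad X=\sum_{m=1}^rK_m\otimes R_{y^{(m)}}.$$

Then $\sum_mK_m=I$ and $\|K_m\|\le s^{-n}$. For $m=m(x^n)$,

$$X\big(F^{\otimes n}|x^n\rangle\otimes G^{\otimes n}|y^n\rangle\big)=F^{\otimes n}|x^n\rangle\otimes R_{y^{(m)}}G^{\otimes n}|y^n\rangle.$$

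This vector has squared norm at most $4\zeta^n$. By (6), it vanishes unless $u(x^n,y^n)\ge n(v_r-\gamma)$. Therefore

$$\operatorname{Tr}[X^\dagger X\tilde\rho^{\otimes n}]\le4d^ne^{-nL(v_r-\gamma)}.\tag{8}$$

It remains to turn $X$ into a scheme. Let $\hat K_1=I$ and $\hat R_1=R_{y^{(1)}}$. For $m\ge2$, let

$$\hat K_m=\kappa K_m,\qquad\hat R_m=\kappa^{-2}(R_{y^{(m)}}-R_{y^{(1)}}).$$

These satisfy $\|\hat K_m\|\le2^{-n}$ and, by (7), $\|\hat R_m\|\le2^{1-n}$. Moreover,

$$X=\hat K_1\otimes\hat R_1+\kappa\sum_{m\ge2}\hat K_m\otimes\hat R_m.$$

For large $n$, a Neumann series gives a Hermitian solution $M$ of

$$M+\sum_{m\ge2}\hat K_m^\dagger M\hat K_m=I$$

with $\|M-I\|\to0$. Thus $M\ge0$ for large $n$, and the equation then gives $M\le I$. The scheme is as follows.

- Alice applies the isometry $\sum_mM^{1/2}\hat K_m\otimes|m\rangle$ and sends the $r$-dimensional second register.
- Bob takes $c_n\le1$ with $c_n\to1$ such that $C=c_n\sum_m\hat R_m\otimes|m\rangle$ is a contraction. He applies the isometry $C+(I-C^\dagger C)^{1/2}\otimes|0\rangle$ and sends the $(r+1)$-dimensional second register.
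- Charlie accepts on the projection onto the span of $|\omega\rangle=|11\rangle+\kappa\sum_{m\ge2}|mm\rangle$.

The induced test is

$$T=c_n^2\|\omega\|^{-2}X^\dagger(M\otimes I)X.$$

Hence $T\le X^\dagger X$ and $\|T-I\otimes R\|\to0$. Since $\operatorname{Tr}[\rho_B(I-P_B)]\le\delta<\gamma/2$, the law of large numbers gives $\alpha_n\to0$. By (8),

$$\underline\theta_r(\epsilon)\ge L(v_r-\xi/2)-\log d.\tag{9}$$

Taking $r=d_B$ gives the corresponding lower bound on $\theta(\epsilon)$.

For the centralized exponent, let $y(x)$ maximize $u(x,\cdot)$, and consider

$$|\chi\rangle=d_A^{-1/2}\sum_xF^{-1}|x\rangle\otimes|b_{y(x)}\rangle.$$

This is $|{+}{+}\rangle$ plus an orthogonal vector of norm at most $\mu/s\le s$. Also, $(F\otimes G)|\chi\rangle=\mu d_A^{-1/2}\sum_x|x,y(x)\rangle$. The projection $Q$ onto the span of $\chi$ thus satisfies

$$\operatorname{Tr}[Q\rho]\ge1-s^2-\delta\ge1-\xi/2,\qquad\operatorname{Tr}[Q\tilde\rho]\le e^{-L\bar v}/\zeta.$$

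By (2),

$$\mathsf D(\rho\|\tilde\rho)\ge L(\bar v-\xi/2)+\log(\zeta/2).\tag{10}$$

**Converse:** Define

$$\Delta_x=|x\rangle\langle x|+e^{-L}(I-|x\rangle\langle x|),\qquad S_x=F\Delta_xF\otimes I_B,\qquad S_{x^n}=\bigotimes_iS_{x_i}.$$

The first lemma says that a vector of Schmidt rank $r$ does no better than a mixture of $r$ replies.

**Lemma 6 (Schmidt rank and sparse strategies).** *If $w$ has Schmidt rank at most $r$, there is a sequence $\hat x^n$ such that*

$$\langle w|S_{\hat x^n}|w\rangle\le r\,(d/\eta)^{2n}\,e^{L(nv_r+\sqrt{n\log(2r)})}\,\langle w|\tilde\rho^{\otimes n}|w\rangle.$$

The sequence $\hat x^n$ depends on $w$. The second lemma handles this dependence with no restriction on the number of vectors, which is why classical communication can be unlimited.

**Lemma 7 (A bound on state exclusion).** *Let $T=\sum_j|w_j\rangle\langle w_j|\le I$. For any sequences $x^n(j)$,*

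$$\operatorname{Tr}[T\rho^{\otimes n}]\le e^{7dsn}\Big((2/s)^n\sum_j\langle w_j|S_{x^n(j)}|w_j\rangle\Big)^{1/L}.$$

Let $T$ have Schmidt number at most $r$ and $\alpha_n\le\epsilon$. Combining the lemmas and using $7ds=\xi/2$, we obtain

$$-\frac1n\log\beta_n\le L\Big(v_r+\frac\xi2\Big)+\log\frac{2d^2}{s\eta^2}+L\sqrt{\frac{\log(2r)}n}+\frac{\log r-L\log(1-\epsilon)}n.\tag{11}$$

For fixed $r$, this bounds $\overline\theta_r(\epsilon)$. For $r=|W_n|=e^{o(n)}$, it bounds $\theta(\epsilon)$, because $v_r\le v$.

Finally, let $\hat x$ attain $\bar v$. Then $u(x,y)\le\bar v+\mathbb 1_{x\ne\hat x}$, so $S_{\hat x}\le d\eta^{-2}e^{L\bar v}\tilde\rho$. Apply Lemma 7 to an arbitrary test, with every $x^n(j)$ equal to $(\hat x,\dots,\hat x)$. Stein's lemma yields

$$\mathsf D(\rho\|\tilde\rho)\le L(\bar v+\xi/2)+\log\frac{2d}{s\eta^2}.\tag{12}$$

The additive constants remaining in (9)–(12) as $n\to\infty$ do not depend on $L$, $r$, $\rho$ or $\epsilon$. Taking $L_0$ large completes the proof. ∎

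### B. Proof of Corollary 2

Let $\mathcal X=\mathcal Y=[1:k]$ and $0<\lambda<1/k$. Define

$$u(x,k)=\lambda t_x,\qquad u(x,y)=\mathbb 1_{x=y}\ \text{ for }y<k.$$

Then $\min u=0$ and $\bar v=\lambda$. We claim that, for $r\le k$,

$$(1-k\lambda)\lambda t_r\le v_r\le\lambda t_r.$$

For the lower bound, put weight $\lambda$ on each of the columns $1,\dots,r-1$ and the remaining weight on column $k$. For the upper bound, let $q$ have support of size at most $r$. If $q(k)=0$, row $k$ has payoff zero. Otherwise, some row $x\le r$ receives payoff only from column $k$, and that payoff is at most $\lambda t_r$.

Choose $\lambda$ with $k\lambda\le\xi/4$, and apply Theorem 1 with an accuracy small enough compared with $\lambda\xi$. This gives the asserted inequalities with $\xi/2$ in place of $\xi$, for all nulls near $P_A\otimes P_B$.

Replacing $\tilde\rho$ by a state between $e^{-1}\tilde\rho$ and $e\tilde\rho$ changes every exponent by at most 1. For large $L$, the inequalities therefore hold on a neighborhood of the separable pair $(P_A\otimes P_B,\tilde\rho)$. The separable states form a convex set with nonempty interior [24], so this neighborhood contains a nonempty open set of full-rank separable pairs. ∎

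### C. Proof of Theorem 3

**Part (i), Achievability:** Put $p=a^2/(1+a^2)$. Direct evaluation gives $\mathsf D(\rho\|\tilde\rho)=\log Z+2Lp$.

Each party measures the projection onto the symmetric subspace of its $n$ qubits. It sends the resulting $(n+1)$-dimensional system on success, and an orthogonal flag on failure.

Let $|\mathrm D_j\rangle$ be the symmetric state of all $2n$ qubits with Hamming weight $j$. It lies in the tensor product of the two local symmetric subspaces. Thus, for $\gamma>0$, Charlie can accept on the span of those $|\mathrm D_j\rangle$ with $j\ge2n(p-\gamma)$.

The null is symmetric with binomially distributed weight, so $\alpha_n\to0$. Each $|\mathrm D_j\rangle$ is invariant under every swap $A_i\leftrightarrow B_i$, and is therefore an eigenvector of $\tilde\rho^{\otimes n}$ with eigenvalue $Z^{-n}e^{-Lj}$. Hence

$$\beta_n\le(2n+1)Z^{-n}e^{-2nL(p-\gamma)}.$$

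Let $\gamma\downarrow0$. Stein's lemma gives the matching upper bound.

**Part (ii), Converse:** For a product vector $w$, the function $\log\|(e^{zX}\otimes e^{\bar zY})w\|$ is subharmonic in $z$, despite the complex conjugation in the second factor. The next lemma extends this approximately to low Schmidt number, with an error linear in $r$.

**Lemma 8 (Approximate subharmonicity).** *Let $\|[X,X^\dagger]\|$ and $\|[Y,Y^\dagger]\|$ be at most $\Lambda>0$. Let $T\ge0$ be nonzero with Schmidt number at most $r$, and set*

$$\Phi(z)=\log\operatorname{Tr}\big[(e^{zX}\otimes e^{\bar zY})\,T\,(e^{zX}\otimes e^{\bar zY})^\dagger\big].$$

*For every $g\in(0,1/4]$, there is a continuous subharmonic function $U$ on $\mathbb C$ such that*

$$\Phi(z)\le U(z)\le\Phi(z)+2r\log(1/g)+6g\Lambda|z|^2.$$

Let $T$ be a test of Schmidt number at most $cn$ with $\alpha_n\le\epsilon$. Put $b=-\log(Z^n\beta_n)$. We may assume $b>0$, since otherwise $-\frac1n\log\beta_n\le\log Z$. Define

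$$E_z=\begin{pmatrix}1&z\\0&a^2\end{pmatrix},\qquad\nu_z=E_z^\dagger E_z,\qquad\Phi(z)=\log\operatorname{Tr}[T(\nu_z\otimes\nu_{\bar z})^{\otimes n}].$$

We have $E_z^{\otimes n}=e^{zX}E_0^{\otimes n}$, where $X=a^{-2}\sum_i|0\rangle\langle1|_i$ and $\|[X,X^\dagger]\|=n/a^4$. Apply Lemma 8 to $E_0^{\otimes2n}TE_0^{\otimes2n}$, with $Y=X$ and $g=a^4/24$. This gives a subharmonic $U$ with

$$\Phi\le U\le\Phi+2na^2\qquad\text{for }|z|\le2a.\tag{13}$$

On this disc, $\operatorname{Tr}\nu_z\le1+5a^2$, so $\Phi\le10na^2$. Since $\nu_a\ge\psi$, we also have $\Phi(a)\ge\log(1-\epsilon)$.

A stronger upper bound holds on the imaginary axis. Let

$$\Pi=|00\rangle\langle00|+\Psi^-,\qquad\Gamma=\Pi+e^{-2L}(I-\Pi),\qquad t=\frac{\log(1/a)}{2L}\le\frac12.$$

As $\Gamma\le Z\tilde\rho$, we have $\operatorname{Tr}[T\Gamma^{\otimes n}]\le e^{-b}$, and therefore $T\le e^{-b}(\Gamma^{-1})^{\otimes n}$. Operator monotonicity gives

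$$T\le T^t\le e^{-tb}(\Gamma^{-t})^{\otimes n},\qquad\Gamma^{-t}=\Pi+a^{-1}(I-\Pi).$$

For real $y$ with $|y|\le2a$, the operator $\nu_{iy}\otimes\nu_{-iy}$ is the sum of a positive operator of trace at most $3a^4$ and $|\varphi\rangle\langle\varphi|$, where

$$|\varphi\rangle=|00\rangle+iy(|01\rangle-|10\rangle)+y^2|11\rangle.$$

Thus

$$\operatorname{Tr}[(\nu_{iy}\otimes\nu_{-iy})\Gamma^{-t}]\le1+8a^2+19a^3\le1+10a^2,$$

and $\Phi(iy)\le10na^2-tb$.

Consider the triangle with vertices $2a$ and $\pm2ia$, and the harmonic function $h(z)=\operatorname{Re}[(z-2a)^2]/(4a^2)$. It vanishes on the two slanted sides and lies in $[0,1]$ on the vertical side. By (13) and the preceding bounds, $U\le12na^2-tbh$ on the boundary. Since $h(a)=1/4$, the maximum principle yields

$$\log(1-\epsilon)\le U(a)\le12na^2-tb/4.$$

Hence $\limsup b/n\le48a^2/t$, which proves (ii).

For Remark 5, note that $\nu_a\ge(a^4/2)I$. Any null with $\|\rho-\psi\otimes\psi\|\le a^{10}/4$ therefore satisfies $\rho\le(1+a^2)\nu_a\otimes\nu_a$. Then $\Phi(a)\ge\log(1-\epsilon)-na^2$, and the constant 96 becomes 104. ∎

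### D. Proof of Theorem 4

**Achievability:** Assume (5). The operator $\log(\Omega\phi)-\log\tilde\rho=\log\phi-\log\tau$ is local, and $\Omega\phi$ has the same marginals as $\rho$. Hence

$$E:=\operatorname{Tr}[\rho(\log\phi-\log\tau)]=\mathsf D(\Omega\phi\|\tilde\rho)\ge\theta^\star_{\mathsf{SL}}.$$

For $\gamma_n=n^{-1/4}$, define the spectral projections

$$P=\{\log\phi^{\otimes n}\ge n(\operatorname{Tr}[\rho\log\phi]-\gamma_n)\},\qquad Q=\{\log\tau^{\otimes n}\le n(\operatorname{Tr}[\rho\log\tau]+\gamma_n)\}.$$

By Chebyshev's inequality, both have probability tending to one under the null. So does $T=QPQ$. Since $P$ and $Q$ commute with $\Omega^{\otimes n}$,

$$\beta_n\le e^{n(\operatorname{Tr}[\rho\log\tau]+\gamma_n)}\operatorname{Tr}[P\Omega^{\otimes n}]\le e^{-n(E-2\gamma_n)}\operatorname{Tr}[\Omega\phi]^n=e^{-n(E-2\gamma_n)}.$$

Because $\phi$ and $\tau$ are products, $T$ belongs to the tensor product of the permutation-invariant algebras on $A^n$ and $B^n$. By Schur–Weyl duality, each party can measure its Young diagram, discard the permutation register, and send what remains. These messages have dimension polynomial in $n$, and Charlie can implement $T$ on them.

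**Converse:** Let $\pi=I/d$. Write the operator Schmidt decomposition of an operator $O$ on $AB$ as $O=\sum_ks_k\,a_k\otimes b_k$, with both families orthonormal for the *normalized* traces. Put $s(O)=\max_ks_k$. If $O$ is unitary, then $\sum_ks_k^2=1$, so $s(O)<1$ unless $O$ is a product.

**Lemma 9 (Tensor powers and short messages).** *For $\lambda\ge0$, operators $O,\Theta$ on $AB$, and an operator $Y$ on $W_nV_n$,*

$$\big|\operatorname{Tr}[(\lambda\pi O+\Theta)^{\otimes n}\mathcal E^\dagger(Y)]\big|\le|W_n|^2\,\|Y\|\,\big(\lambda s(O)+\|\Theta\|_1\big)^n.$$

Let $\hat\rho$ attain (1). It is positive definite, because at a singular state the derivative of the objective toward $\rho_A\otimes\rho_B>0$ is $-\infty$. Fix $\lambda>0$ such that both $\hat\rho$ and $\rho_A\otimes\rho_B$ dominate $\lambda\pi$. Consider any zero-rate sequence of schemes with $\alpha_n\le\epsilon$.

*Step 1: The test accepts $\hat\rho^{\otimes n}$ with probability $e^{-o(n)}$.* Define

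$$\rho_z=(1-z)\hat\rho+z\,\rho_A\otimes\rho_B,\qquad p_n(z)=\operatorname{Tr}[T\rho_z^{\otimes n}].$$

Under the null, the mutual information between the messages is at most $2\log|W_n|$. By (2), it follows that $p_n(1)\ge e^{-o(n)}$.

For $z_0\in[0,1]$, write $\rho_z=\lambda\pi O+(\rho_{z_0}-\lambda\pi)$, where

$$O=I+\frac d\lambda(z-z_0)(\rho_A\otimes\rho_B-\hat\rho).$$

The second term has vanishing partial traces, so $s(O)=1$ when $|z-z_0|$ is small enough. Also, $\|\rho_{z_0}-\lambda\pi\|_1=1-\lambda$. Lemma 9 gives $|p_n|\le|W_n|^2$ on a fixed complex neighborhood of $[0,1]$.

For $\gamma\in(0,1)$, apply the two-constants theorem at $z=1$, on this neighborhood slit along $[0,\gamma]$. We get $\max_{[0,\gamma]}p_n\ge e^{-o(n)}$. On the slit, $\rho_z\le(1+\gamma d/\lambda)\hat\rho$. Since $\gamma$ is arbitrary,

$$p_n(0)\ge e^{-o(n)}.\tag{14}$$

*Step 2: The upper bound.* Put $\sigma=\mathcal E(\hat\rho^{\otimes n})$ and $\tilde\sigma=\mathcal E(\tilde\rho^{\otimes n})$. They have a common support, on which all their powers are taken. For $0<x<1/4$, let

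$$Q=\operatorname{Tr}[\hat\rho^{1+2x}\tilde\rho^{-2x}]\ge1,\qquad Q_n=\operatorname{Tr}[\sigma^{1+2x}\tilde\sigma^{-2x}].$$

Data processing gives $p_n(0)^{1+2x}\beta_n^{-2x}\le Q_n\le Q^n$. By (14),

$$\limsup_n-\frac1n\log\beta_n\le\limsup_n\frac{\log Q_n}{2xn}\le\frac{\log Q}{2x}.\tag{15}$$

Letting $x\downarrow0$ proves $\theta(\epsilon)\le\theta^\star_{\mathsf{SL}}$.

*Step 3: Equality forces $O_t=\hat\rho^{-it}\tilde\rho^{it}$ to be a product for every real $t$.* Suppose otherwise. Then $s(O_t)\le s_0<1$ on a compact interval $J$ of positive length. On the strip $0\le\operatorname{Re}z\le1/2$, define

$$f(z)=\operatorname{Tr}\big[(\hat\rho^{1+x-z}\tilde\rho^{z-x})^{\otimes n}\,\mathcal E^\dagger(\tilde\sigma^{-x-z}\sigma^{x+z})\big].$$

Note that $f(x)=Q_n$.

To bound $f$ on the strip, consider the following maps between Hilbert–Schmidt spaces:

$$\Delta(Y)=\tilde\rho^{\otimes n}Y(\hat\rho^{\otimes n})^{-1},\qquad\Delta_0(Y)=\tilde\sigma Y\sigma^{-1},\qquad\mathcal V(Y\sigma^{1/2})=\mathcal E^\dagger(Y)(\hat\rho^{\otimes n})^{1/2}.$$

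The Schwarz inequality for $\mathcal E^\dagger$ shows that $\mathcal V$ and $\Delta^{1/2}\mathcal V\Delta_0^{-1/2}$ are contractions. By the three-lines theorem, so is $\Delta^z\mathcal V\Delta_0^{-z}$ throughout the strip. Since

$$f(z)=\big\langle\Delta^{-x}(\hat\rho^{\otimes n})^{1/2},\ (\Delta^z\mathcal V\Delta_0^{-z})\,\Delta_0^{-x}\sigma^{1/2}\big\rangle,$$

we obtain $|f|\le\sqrt{Q^nQ_n}\le Q^n$.

On $iJ$, the function is exponentially small. Uniformly for $t\in J$,

$$\hat\rho^{1+x-it}\tilde\rho^{it-x}=\lambda\pi O_t+\Theta,\qquad\|\Theta\|_1\le1-\lambda+O(x).$$

Choose $C$ with $\hat\rho\le C\tilde\rho$. Then $\sigma\le C^n\tilde\sigma$, and operator monotonicity gives $\|\tilde\sigma^{-x-it}\sigma^{x+it}\|\le C^{nx}$. By Lemma 9, there is $c_1>0$ such that, for all sufficiently small $x$,

$$|f(it)|\le|W_n|^2e^{-c_1n},\qquad t\in J.$$

By the Poisson kernel of the strip, the harmonic measure of $iJ$ at $x$ is at least $c_2x$ for some $c_2>0$. The two-constants theorem now gives, for large $n$,

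$$\log Q_n\le n\log Q-c_2x\,(c_1n-2\log|W_n|).$$

The constants $c_1,c_2$ depend neither on $x$ nor on the schemes. Substituting into (15) and letting $x\downarrow0$ yields $\theta(\epsilon)\le\theta^\star_{\mathsf{SL}}-c_1c_2/2$, so equality fails.

*Step 4: Factorization.* Suppose that every $O_t$ is a product unitary, and put $K=\log\hat\rho-\log\tilde\rho$. The product unitaries form a closed subgroup whose Lie algebra consists of the local anti-Hermitian operators. Hence

$$O_t^{-1}\dot O_t=-i\,\tilde\rho^{-it}K\tilde\rho^{it}$$

is local for every $t$. Let $\mathfrak g$ be the real Lie algebra generated by these operators. It consists of local operators, and $[i\log\tilde\rho,\mathfrak g]\subseteq\mathfrak g$.

Decompose $\log\tilde\rho=H_1+H_0$, with $iH_1\in\mathfrak g$ and $iH_0$ orthogonal to $\mathfrak g$ in the trace inner product. For $g_1,g_2\in\mathfrak g$, we have $[iH_0,g_1]\in\mathfrak g$ and

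$$\operatorname{Tr}\big[[iH_0,g_1]\,g_2\big]=\operatorname{Tr}\big[iH_0\,[g_1,g_2]\big]=0.$$

Thus $H_0$ commutes with $\mathfrak g$, and in particular with $H_1$ and $K$. The operators $\Omega=e^{H_0}$, $\tau=e^{H_1}$ and $\phi=e^{H_1+K}$ satisfy (5), with $\Omega\phi=\hat\rho$. ∎

### E. Proof of Lemmas

#### 1) Proof of Lemma 6

Assume $w\ne0$. The matrix

$$a(x^n,y^n)=\langle x^ny^n|(F\otimes G)^{\otimes n}|w\rangle$$

has rank $k\le r$. Choose $k$ columns $y^n(1),\dots,y^n(k)$ spanning the largest volume. By Cramer's rule, every column is a combination of these with coefficients of modulus at most one. Hence, for each $x^n$,

$$\sum_{y^n}|a(x^n,y^n)|^2\le r\,d_B^n\sum_m|a(x^n,y^n(m))|^2.\tag{16}$$

For every distribution $q$ on $[1:k]$,

$$\min_{x^n}\sum_mq_m\,u(x^n,y^n(m))=\sum_i\min_x\sum_mq_m\,u(x,y_i(m))\le nv_r.$$

By the minimax theorem, some distribution on $\mathcal X^n$ has expected payoff at most $nv_r$ against each $y^n(m)$. The payoff is additive, so we may replace this distribution by the product of its marginals. By Hoeffding's inequality, each payoff then exceeds

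$$\ell:=nv_r+\sqrt{n\log(2r)}$$

with probability at most $(2r)^{-2}$. A union bound gives $\hat x^n$ with $u(\hat x^n,y^n(m))\le\ell$ for all $m$.

It follows that $u(x^n,y^n(m))\le\ell+d_{\mathsf H}(x^n,\hat x^n)$. Keeping only the chosen columns and then using (16), we get

$$\begin{aligned}Z^n\langle w|\tilde\rho^{\otimes n}|w\rangle&=\sum_{x^n,y^n}e^{-Lu(x^n,y^n)}|a(x^n,y^n)|^2\\&\ge\frac{e^{-L\ell}}{r\,d_B^n}\sum_{x^n,y^n}e^{-Ld_{\mathsf H}(x^n,\hat x^n)}|a(x^n,y^n)|^2\\&=\frac{e^{-L\ell}}{r\,d_B^n}\,\Big\langle w\Big|\bigotimes_i\big(F\Delta_{\hat x_i}F\otimes G^2\big)\Big|w\Big\rangle.\end{aligned}$$

The claim follows from $G^2\ge\eta^2I$ and $d_BZ\le d^2$. ∎

#### 2) Proof of Lemma 7

Let $H=F^{1/2}$ and $N=P_B+s(I-P_B)$. Let $\Pi_x$ project onto the span of $H|x\rangle$, and put $\Lambda_x=\Pi_x+e^{-L}(I-\Pi_x)$.

Since $\Delta_x\ge\frac12(|x\rangle\langle x|+e^{-L}I)$ and $F\ge sI$, we have $H\Delta_xH\ge\frac s2\Lambda_x$. Consequently,

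$$H\Lambda_xH\otimes N\le\frac2s\,S_x.\tag{17}$$

Next,

$$\langle+|\Pi_x|+\rangle=\frac1{1+s(d_A-1)}\ge1-sd_A.$$

Thus $\langle+|\Lambda_x^{-1/L}|+\rangle\le1+2sd_A$, which is equivalent to $P_A\le(1+2sd_A)\Lambda_x^{1/L}$. We also have $HP_AH=P_A$, $P_B\le N$, and $H\Lambda_x^{1/L}H\otimes N\ge(s^2/e)I$. Hence, for every $x$,

$$\rho\le P_A\otimes P_B+s^3I\le e^{s(2d_A+3)}\,H\Lambda_x^{1/L}H\otimes N.\tag{18}$$

Set $w_j'=(H\otimes N^{1/2})^{\otimes n}w_j$. By (18) and Jensen's inequality,

$$\langle w_j|\rho^{\otimes n}|w_j\rangle\le e^{ns(2d_A+3)}\,\Big\langle w_j'\Big|\bigotimes_i(\Lambda_{x_i(j)}\otimes I)\Big|w_j'\Big\rangle^{1/L}\,\|w_j'\|^{2(1-1/L)}.$$

Bound the inner product using (17), sum over $j$, and apply Hölder's inequality. The claim follows from

$$\sum_j\|w_j'\|^2=\operatorname{Tr}[T(F\otimes N)^{\otimes n}]\le(\operatorname{Tr}F\,\operatorname{Tr}N)^n\le e^{ns(d_A+d_B)}$$

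and $3d_A+d_B+3\le7d$. ∎

#### 3) Proof of Lemma 8

If the functions $U_j$ are subharmonic, so is $\log\sum_je^{U_j}$. It therefore suffices to treat $T=|w\rangle\langle w|$, and we may assume that $w$ has Schmidt rank exactly $r$.

View $w$ as a matrix $W$. The transformed vector corresponds to $W_z=e^{zX}W(e^{z\bar Y})^\dagger$, where $\bar Y$ is the entrywise conjugate. Let $\lambda_1(z)\ge\dots\ge\lambda_r(z)>0$ be its nonzero singular values, put $\lambda_{r+1}=0$, and define

$$\Xi(z)=\max_{1\le k\le r}\ \frac1k\sum_{j=1}^k\log\big(g^{1-j}\lambda_j(z)\big).$$

Then

$$\log\lambda_1\le\Xi\le\log\lambda_1+\frac{r-1}2\log\frac1g,\qquad2\log\lambda_1\le\Phi\le2\log\lambda_1+\log r.$$

So the continuous function $U=2\Xi+6g\Lambda|z|^2+\log r$ satisfies the required bounds. It remains to prove the local sub-mean inequality. For this it is enough to show that, at every point $z_0$,

$$\frac1{2\pi}\int_0^{2\pi}\Xi(z_0+\varrho e^{i\vartheta})\,d\vartheta\ge\Xi(z_0)-2g\Lambda\varrho^2-O(\varrho^3).\tag{19}$$

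Replacing $W$ by $W_{z_0}$, we may take $z_0=0$. Let $k$ attain the maximum there. The $k$th term is at least the maximal average, and the next term, if there is one, is at most that average. This gives the spectral gap

$$\lambda_{k+1}(0)\le g\,\lambda_k(0).$$

The $k$th exterior power of $W$ is therefore close to rank one:

$$\wedge^kW=\lambda_1(0)\cdots\lambda_k(0)\,\big(|\varphi_1\rangle\langle\varphi_2|+W'\big),$$

where $\varphi_1,\varphi_2$ are unit vectors, $W'\varphi_2=0$, $W'^\dagger\varphi_1=0$ and $\|W'\|\le g$.

Let $X_1$ and $X_2$ be the sums of $k$ copies of $X$ and of $\bar Y$, acting on the respective exterior powers, and put $E_l=e^{zX_l}$. Then $\wedge^kW_z=E_1(\wedge^kW)E_2^\dagger$ and $\|[X_l,X_l^\dagger]\|\le k\Lambda$. Testing $\wedge^kW_z$ between the unit vectors along $E_1\varphi_1$ and $E_2\varphi_2$ gives

$$\prod_{j\le k}\frac{\lambda_j(z)}{\lambda_j(0)}\ge\|E_1\varphi_1\|\|E_2\varphi_2\|\left(1-\frac{|\langle E_1^\dagger E_1\varphi_1,\,W'E_2^\dagger E_2\varphi_2\rangle|}{\|E_1\varphi_1\|^2\|E_2\varphi_2\|^2}\right).\tag{20}$$

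Let $Q_l=I-|\varphi_l\rangle\langle\varphi_l|$ and $\sigma_l=\|Q_lX_l\varphi_l\|$. By Taylor expansion, the mean of $\log\|E_l\varphi_l\|$ over $|z|=\varrho$ is $\frac12\sigma_l^2\varrho^2+O(\varrho^3)$. Moreover,

$$\|Q_lX_l^\dagger\varphi_l\|^2=\sigma_l^2+\langle\varphi_l|[X_l,X_l^\dagger]|\varphi_l\rangle\le\sigma_l^2+k\Lambda,$$

and hence

$$\|Q_lE_l^\dagger E_l\varphi_l\|^2\le(4\sigma_l^2+2k\Lambda)\varrho^2+O(\varrho^3).$$

Since $W'=Q_1W'Q_2$, the fraction in (20) is at most $2g(\sigma_1^2+\sigma_2^2+k\Lambda)\varrho^2+O(\varrho^3)$. The mean of the logarithm of the left side of (20) is therefore at least

$$\Big(\frac12-2g\Big)(\sigma_1^2+\sigma_2^2)\varrho^2-2gk\Lambda\varrho^2-O(\varrho^3).$$

The first term is nonnegative because $g\le1/4$. Dividing by $k$ proves (19). ∎

#### 4) Proof of Lemma 9

Expand $Y$ in matrix units on $W_n$. Adjoints of channels are contractions in operator norm, so $\mathcal E^\dagger(Y)$ is a sum of $|W_n|^2$ operators $M\otimes N$ with $\|M\|\le1$ and $\|N\|\le\|Y\|$.

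For $S\subseteq[1:n]$,

$$\operatorname{Tr}_{A^SB^S}\big[(\pi O)^S(M\otimes N)\big]=\sum_{\mathbf k}s_{\mathbf k}\,M_{\mathbf k}\otimes N_{\mathbf k}.$$

Here $\mathbf k=(k_i)_{i\in S}$ and $s_{\mathbf k}=\prod_is_{k_i}$. The operators $M_{\mathbf k}$ and $N_{\mathbf k}$ are the normalized partial traces of $M$ and $N$ against $\bigotimes_ia_{k_i}$ and $\bigotimes_ib_{k_i}$.

By orthonormality, $\sum_{\mathbf k}M_{\mathbf k}M_{\mathbf k}^\dagger$ is at most the normalized partial trace of $MM^\dagger$, and hence at most $I$. Similarly, $\sum_{\mathbf k}N_{\mathbf k}^\dagger N_{\mathbf k}\le\|Y\|^2I$. The operator Cauchy–Schwarz inequality bounds the norm of the displayed sum by $s(O)^{|S|}\|Y\|$.

Tracing against $\Theta^{S^c}$ contributes a factor of at most $\|\Theta\|_1^{n-|S|}$. Summing over $S$ with weights $\lambda^{|S|}$ proves the claim. ∎

## V. Concluding Remarks

For strictly positive classical alternatives, all communication budgets between one bit and $o(n)$ bits give the same Stein's exponent. We have shown that, against full-rank quantum alternatives, the exponent can jump by an arbitrarily large factor at any prescribed message dimension, and also at dimension of order $n$. When the null marginals also have full rank, the classical coupling formula survives exactly under the factorization (5).

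Our results do not evaluate $\theta(\epsilon)$ for a general pair. Two questions about its communication cost remain open. Do $O(\log n)$ qubits achieve it for every full-rank alternative? Can messages of dimension $o(n)$ ever outperform all messages of bounded dimension?

The scheme of Theorem 1 uses message states that are exponentially close to one another. It therefore relies on the noiseless links and exact operations allowed by the model, and its behavior under limited precision is a further question.
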